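\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{One Fifth of Optimal Welfare without Priors or Subsidies: Serving a Continuum of Non-Preemptive Loads from a Strategic Generator with Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A market is considered in which a continuum of non-preemptive loads, of finitely many types, is supplied by a single strategic generator. The generator's cost is private. It is convex and nondecreasing, vanishes at zero output, and permits some output in every slot. Surplus energy may be spilled. We construct a mechanism which uses no prior, is truthful in dominant strategies for the generator and the loads, is ex-post individually rational and exactly budget balanced, and attains at least $1/5$ of the optimal social welfare for every population, every such cost and every horizon. The generator faces a concave payment schedule, and each load faces a randomly assigned vector of slot prices. No truthful, individually rational mechanism without a subsidy can guarantee more than $6/(6+\pi^2)<0.379$, and none can guarantee a positive share if start-up costs or a second strategic generator are allowed. The construction applies to any multiproduct monopolist with convex cost. It also gives $1/5$ of the first-best gains from trade, for every cost vector, between an additive seller and a buyer with arbitrary monotone valuations. There only the buyer's finitely supported prior is needed, and the seller is truthful in expectation over it.
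\end{abstract}

\begin{IEEEkeywords}
Power systems economics, mechanism design, monopoly regulation, gains from trade
\end{IEEEkeywords}

\section{Introduction}

Demand response brings many small participants into electricity markets. Vehicles and appliances can shift their consumption in time, although many are \emph{non-preemptive} and must run to completion once switched on. None of them is large enough to move prices. The supply side can look quite different. A microgrid or a congested load pocket may depend on one producer, whose costs and available output the operator cannot verify.

Dahlin and Jain \cite{DJ} study a market of this shape, with one generator and many non-preemptive loads. In the large population limit they give a mechanism which is efficient, individually rational and budget balanced when everyone takes prices as given. They leave strategic behavior as an open direction. Replicating the loads justifies price taking for the loads, but the generator remains a monopolist. Under marginal cost pricing it can profit from a false report which destroys nearly all of the welfare (Remark~\ref{rem:mc}). We ask the following questions. Can an operator who knows nothing about the generator's convex cost, and has no money of its own, secure a fixed share of the optimal welfare? Must that share deteriorate as the horizon grows?

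The classical answers from regulation need a resource which this operator lacks. Loeb and Magat \cite{LM} obtain efficiency by paying the firm the entire consumer surplus as a subsidy. Baron and Myerson \cite{BM}, and Armstrong and Vickers \cite{AV00} for several products, use a prior on costs. Vogelsang and Finsinger \cite{VF} use observations of past costs. Among prior-free approaches, Guo and Shmaya \cite{GS} minimize additive regret for one product using price caps and subsidies. Bergemann, Heumann and Morris \cite{BHM} guarantee a share of the efficient surplus by paying the seller a fixed fraction of a known buyer's utility, with a guarantee that depends on that utility. In our problem every payment must be collected from privately informed loads, and what can be collected may be an arbitrarily small part of their surplus.

In two-sided trade, full efficiency is ruled out by Myerson and Satterthwaite \cite{MS}. Truthful prior-free double auctions \cite{McA,SHA} approach efficiency when \emph{both} sides consist of many small traders. With one trader on each side, dominant strategy mechanisms guarantee no constant share of the gains from trade \cite{BD}.

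Closest to this work are the constant factor results for Bayesian bilateral trade. Letting the seller post a price requires no prior on its cost, and gives a constant share for one item when the buyer's distribution has a monotone hazard rate \cite{BMi,Fei}. For arbitrary distributions, Deng, Mao, Sivan and Wang \cite{DMSW} obtained the first constant, and Fei \cite{Fei} improved it. Recently Bergemann, Cai, Wang, Wu and Xu \cite{BCWWX} established the share $1/2$ in multidimensional markets. These general results use priors on both sides and bound an average over the seller's costs. To our knowledge, no constant guarantee holding for each cost separately was known for arbitrary demand, even for one product with linear cost.

Our construction uses three existing ideas. The first is the payment of \cite{LM}, which we apply to a scaled down market. The second is the use of random prices to concavify revenue \cite{Mye}. The third is the comparison of efficient output with proportional reductions of it, as in Ramsey pricing \cite{AV18} and the quantile arguments of \cite{DMSW,Fei}.

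\subsection{Statement of Contributions}

Throughout, loads have finitely many types and surplus energy may be spilled. Our positive results concern one generator whose cost satisfies Assumption~\ref{as:cost} below, the main requirement being convexity.
\begin{itemize}
\item For a continuum of loads, we give a prior-free, truthful, ex-post individually rational and budget balanced mechanism which always attains $1/5$ of the optimal welfare (Theorem~\ref{thm:main}). The constant does not depend on the horizon, the durations or the distribution of values. It persists on convex network models (Corollary~\ref{cor:net}).
\item We obtain the same share in multi-item bilateral trade with an additive seller, for every cost vector, using only a prior on the buyer (Corollary~\ref{cor:bilateral}).
\item With finitely many replicas of each load, a sampling version remains exactly truthful and individually rational. Its expected energy shortfall, deficit and additional welfare loss tend to zero (Proposition~\ref{prop:finite}).
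\item We show that no truthful, individually rational mechanism without a subsidy guarantees more than $6/(6+\pi^2)$. Our constant is therefore within a factor of two of the best possible, and the Bayesian share $1/2$ is out of reach. With a start-up cost, or with two generators and loads of duration two, no positive share can be guaranteed (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Problem Formulation}

The market has a single bus and time slots $1,\dots,T$. Its participants are a continuum of loads, one generator and an independent system operator (ISO). Utilities are quasilinear in money.

\subsection{Market Entity Problems}

\subsubsection{Loads}
There are $M$ types, and type $i$ has mass $\nu_i>0$, duration $\tau_i$ and rate $l_i>0$. Starting at slot $s\le T-\tau_i+1$ uses the profile $b_{is}\in\R^T_+$, which equals $l_i$ in slots $s,\dots,s+\tau_i-1$ and zero elsewhere. Its value $v_{is}$ is the utility $\overline U_i\ge0$ of service less the nonnegative disutility of running early or late. Receiving no service has value zero, and additional energy is worthless. Facing slot prices $p\in\R^T_+$, a load of type $i$ solves
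\begin{equation*}
(\text{CONS}_i)\qquad \max\Big\{0,\ \max_s\,(v_{is}-p\cdot b_{is})\Big\}.
\end{equation*}
Let $Q=[0,\overline q]^T$, where $\overline q=\sum_i\nu_il_i$. Our positive results use only two facts: each type has a finite list of nonzero profiles in $\R^T_+$, and total demand always lies in $Q$.

\subsubsection{Generator}
The generator can deliver $q\in\R^T_+$ at a privately known cost $C(q)$.

\begin{assumption}\label{as:cost}
The function $C:\R^T_+\to[0,\infty]$ is convex, lower semicontinuous and nondecreasing. It satisfies $C(0)=0$ and is finite at some vector with all entries positive.
\end{assumption}

The generator of \cite{DJ}, with thermal cost $c$, $c(0)=0$, and renewable output $g$, has $C(q)=\sum_tc((q_t-g_t)^+)$. Both $c$ and $g$ may be private here.

\subsubsection{ISO}
The ISO receives a type from each load and a cost satisfying Assumption~\ref{as:cost} from the generator. A \emph{mechanism} maps these reports to an output, a schedule whose demand does not exceed that output, and payments. As in \cite{DJ}, a single load does not change the reported population, and the ISO can randomly divide each type in exact proportions.

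\begin{definition}\label{def:mech}
A mechanism is \emph{truthful} if no load and no generator gains from a false report, whatever the other reports are. It is \emph{ex-post individually rational} if every truthful participant has nonnegative utility in every realization. It is \emph{budget balanced} if the net payments of the loads always equal the payment to the generator.
\end{definition}

\subsection{The Social Planner's Problem}

Let $x_{is}$ be the proportion of type $i$ started at $s$. The largest value which the loads can obtain from output $q\in\R^T_+$ is
\begin{equation}\label{eq:V}
V(q)=\max_{x\ge0}\Big\{\sum_{i,s}\nu_iv_{is}x_{is}\ :\ \sum_sx_{is}\le1\ \ \forall\,i,\quad \sum_{i,s}\nu_ib_{is}x_{is}\le q\Big\}.
\end{equation}
The function $V$ is concave, piecewise linear and nondecreasing, with $V(0)=0$. A planner with full information solves
\begin{equation*}
(\text{SPP})\qquad \OPT=\max_{q\in Q}\ V(q)-C(q).
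\end{equation*}
Output outside $Q$ is never needed, since $C$ is nondecreasing. The \emph{welfare} of an outcome is the value of its schedule less the cost of its output. Thus welfare is measured relative to no trade.

\section{Convex Relaxation and Pricing}

\subsection{Prices for the Loads}

We first record how much revenue is raised when a given output is sold at clearing prices.

\begin{lemma}\label{lem:r}
There is an upper semicontinuous function $r$ on $Q$, with $0\le r\le V$, such that for each $q\in Q$:
\begin{enumerate}
\item[(a)] there are prices $p\ge0$ and a schedule in which every load solves $(\text{CONS}_i)$, demand is at most $q$, value is $V(q)$ and revenue is $r(q)$;
\item[(b)] for $0<\lambda\le1$, the left derivative of $s\mapsto V(sq)$ at $\lambda$ is $r(\lambda q)/\lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The dual of (\ref{eq:V}) minimizes $p\cdot q+\sum_i\nu_iz_i$ over $(p,z)\ge0$ with $z_i+p\cdot b_{is}\ge v_{is}$. This polyhedron does not depend on $q$, and the minimum is attained at one of its finitely many vertices. Let $r(q)$ be the largest value of $p\cdot q$ among the optimal vertices. Then $0\le r\le V$. Each vertex is optimal on a closed set of outputs, so $r$ is upper semicontinuous. Complementary slackness gives (a). The left derivative of a finite minimum of affine functions is the largest active slope, which gives (b).
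\end{IEEEproof}

Low prices create value, while high prices may be needed to pay the generator. The ISO can use both by dividing the population.

\begin{definition}
A \emph{segmentation} is a finite list of weights $\alpha_k\ge0$ and vectors $q^k\in Q$ with $\sum_k\alpha_k\le1$. A random proportion $\alpha_k$ of each type faces the prices and schedule of Lemma~\ref{lem:r}(a) for $q^k$. The remaining loads are not served. The segmentation has \emph{output} $\sum_k\alpha_kq^k$, \emph{revenue} $\sum_k\alpha_kr(q^k)$ and \emph{value} $\sum_k\alpha_kV(q^k)$.
\end{definition}

Define
\begin{equation*}
\K=\mathrm{conv}\{(q,e,V(q)):q\in Q,\ 0\le e\le r(q)\},\qquad
\hat r(q)=\max\{e:(q,e,v)\in\K\text{ for some }v\}.
\end{equation*}
The set $\K$ is compact and convex, and contains the origin. Every $(q,e,v)\in\K$ satisfies $v\ge e$. By Carath\'eodory's theorem, it corresponds to a segmentation with at most $T+3$ segments which has output $q$, value $v$ and revenue at least $e$. The projection of $\K$ on its first two components is $\{(q,e):q\in Q,\ 0\le e\le\hat r(q)\}$.

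\subsection{Payments to the Generator}

For $0<w\le1$, the quantity $wV(q/w)$ is the value of output $q$ to a proportion $w$ of the population. A generator paid this amount would serve that smaller market efficiently. Since the ISO may be unable to collect so much, we cap the payment by the available revenue and define \emph{contract} $w$ as
\begin{equation}\label{eq:Rw}
R_w(q)=\min\{wV(q/w),\ \hat r(q)\},\qquad q\in wQ.
\end{equation}
For a vector $m\in\R^T$ of constant marginal costs, let
\begin{equation}\label{eq:Piw}
S(m)=\max_{q\in Q}\,\{V(q)-m\cdot q\},\qquad
\Pi_w(m)=\max_{q\in wQ}\,\{R_w(q)-m\cdot q\}.
\end{equation}
These are the optimal welfare and the profit under contract $w$. They are convex in $m$ and Lipschitz uniformly in $w$, and
\begin{equation}\label{eq:cap}
0\le\Pi_w(m)\le wS(m).
\end{equation}
Concavity of $V$ makes $wV(q/w)$ nondecreasing in $w$. Hence $\Pi_w(m)$ is nondecreasing, and so measurable, in $w$.

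The generator will hold a portfolio of all these contracts. On $(0,1]$ set
\begin{equation}\label{eq:weights}
\mu(w)=\frac15\exp\Big(-\frac{1-w}{2w}\Big),\qquad a(w)=\frac{\mu'(w)}{w},\qquad A(w)=\int_w^1a(u)\,du .
\end{equation}
Contract $w$ is held with density $a(w)$. Note that $\int_0^wua(u)\,du=\mu(w)$ and $\mu(1)=1/5$. The next lemma lists the other properties of this density which we need.

\begin{lemma}\label{lem:weights}
We have $\int_0^1a(w)\,dw=3/5$. For each $w\in(0,1]$ there is $\theta\in(0,w]$ such that $\kappa=\mu(w)/\theta$ satisfies
\begin{align}
ua(u)\le\kappa&\le 2/5\qquad\forall\,u\in[w,1],\label{eq:w1}\\
wA(w)+\kappa\big(1-w\ln(1/\theta)\big)&\ge1/5.\label{eq:w2}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:weights}.
\end{IEEEproof}

The profit from the portfolio, and the payment schedule which generates it, are
\begin{equation}\label{eq:R}
\Pi(m)=\int_0^1\Pi_w(m)\,a(w)\,dw,\qquad R(q)=\inf_{m\in\R^T}\{\Pi(m)+m\cdot q\}.
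\end{equation}
Both depend only on the population of loads.

\begin{lemma}\label{lem:R}
The function $R$ is concave and upper semicontinuous. It is finite and nonnegative on $Q/5$, and equals $-\infty$ elsewhere. A vector $q$ maximizes $R(q)-m\cdot q$ if and only if $-q\in\partial\Pi(m)$, and in that case $R(q)=\Pi(m)+m\cdot q$.
\end{lemma}

\begin{IEEEproof}
The function $\Pi$ is finite and convex, so the first and last assertions are conjugate duality \cite[Thms.~12.2 and 23.5]{Roc}. For $z\in Q$, nonnegativity of $R_w$ gives $\Pi_w(m)\ge-w\,m\cdot z$. Integrating, $\Pi(m)\ge-m\cdot z/5$, and so $R(z/5)\ge0$. By (\ref{eq:cap}), $\Pi\le S/5$. If $q\notin Q/5$, then letting $m$ grow in a direction which strictly separates $5q$ from $Q$ sends $S(m)/5+m\cdot q$ to $-\infty$.
\end{IEEEproof}

\section{A Welfare Theorem for Linear Costs}

We now show that whatever output a generator with linear cost selects, the ISO can sell it so as to cover the payment and retain a fifth of the optimal welfare.

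The argument turns on a threshold $w_0$ which depends on the cost. Contracts below $w_0$ can be financed in full, so under them the generator produces a small multiple of an efficient output. Contracts above $w_0$ contribute at least their profit to welfare. When $w_0$ is small, restricting output brings in little revenue. This means that deep cuts in output destroy little value, provided the remaining energy goes to the right loads. The contracts occupy at most $3/5$ of the population, and the other $2/5$ is used to reach those loads.

\begin{theorem}\label{thm:linear}
Let $m\in\R^T$, and let $q$ maximize $R(q)-m\cdot q$. Then there is $(q,e,v)\in\K$ with
\begin{equation}\label{eq:goal}
e-m\cdot q\ge\Pi(m)\qquad\text{and}\qquad v-m\cdot q\ge S(m)/5 .
\end{equation}
In particular, $e\ge R(q)$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Removing ties.} The set $\partial\Pi(m)$ is the convex hull of the limits of gradients at points of differentiability tending to $m$ \cite[Thm.~25.6]{Roc}. Conclusion (\ref{eq:goal}) passes to such limits, because $\K$ is compact and $\Pi,S$ are continuous. For fixed $m$ it also passes to convex combinations. By Lemma~\ref{lem:R}, we may therefore assume that $\Pi$ is differentiable at $m$ and $q=-\nabla\Pi(m)$.

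By dominated convergence, one-sided directional derivatives pass under the integral in (\ref{eq:R}). For each coordinate, the right partial derivative of $\Pi_w$ less the left one is nonnegative and integrates to zero. Hence for almost every $w$ the convex function $\Pi_w$ is differentiable at $m$. For such $w$, the vector $q_w=-\nabla\Pi_w(m)$ is the unique maximizer in the definition of $\Pi_w(m)$, and
\begin{equation}\label{eq:qint}
q=\int_0^1q_w\,a(w)\,dw .
\end{equation}
If $S(m)=0$, then $0$ is a maximizer for every $w$ by (\ref{eq:cap}). Thus $q=0$, and the origin of $\K$ satisfies (\ref{eq:goal}). Otherwise, choose the unit of money so that $S(m)=1$.

\emph{Step 2: The threshold.} Let $q^*$ attain $S(m)$. For $\lambda\in[0,1]$ define the net value and the net revenue at \emph{scale} $\lambda$ by
\begin{equation*}
f(\lambda)=V(\lambda q^*)-\lambda\,m\cdot q^*,\qquad
\phi(\lambda)=r(\lambda q^*)-\lambda\,m\cdot q^* .
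\end{equation*}
The function $f$ is concave and piecewise linear, with $f(0)=0$ and maximum $f(1)=1$. Write $f'$ for its left derivative. By Lemma~\ref{lem:r}(b), $\phi(\lambda)=\lambda f'(\lambda)$ for $\lambda>0$, and $\phi(0)=0$.

Let $0=\lambda_0<\dots<\lambda_n=1$ be the breakpoints of $f$. Let $P$ be the least concave function on $[0,1]$ lying above the points $(\lambda_j,\phi(\lambda_j))$. On $(\lambda_{j-1},\lambda_j]$ the graph of $\phi$ lies on the chord from the origin to $(\lambda_j,\phi(\lambda_j))$, so $P\ge\phi$. Moreover, $P(\lambda)$ is the mean of $\phi$ under some distribution on the breakpoints with mean $\lambda$. Such a distribution is a segmentation, and hence
\begin{equation}\label{eq:rP}
\hat r(\lambda q^*)-\lambda\,m\cdot q^*\ge P(\lambda).
\end{equation}

We have $P(0)=0$, $P(\lambda_1)\ge f(\lambda_1)\ge\lambda_1$ and $P(1)=f'(1)\le1$. Therefore
\begin{equation*}
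w_0=\max\{\lambda\in[0,1]:P(\lambda)\ge\lambda\}
\end{equation*}
is positive, $P(w_0)=w_0$, and $P(w)\ge w$ on $[0,w_0]$. Selecting $wq^*$ under contract $w$ and using (\ref{eq:rP}) gives $\Pi_w(m)\ge\min\{w,P(w)\}$. For $w\le w_0$ this meets the upper bound (\ref{eq:cap}), so $wq^*$ is a maximizer. Thus, for almost every $w$,
\begin{equation}\label{eq:split}
\Pi_w(m)=w\ \text{ and }\ q_w=wq^*\quad\text{if }w\le w_0,\qquad\qquad
\Pi_w(m)\ge P(w)\quad\text{if }w>w_0 .
\end{equation}
From now on write $\mu=\mu(w_0)$ and $A=A(w_0)$. Take $\theta$ and $\kappa=\mu/\theta$ from Lemma~\ref{lem:weights} at $w_0$.

\emph{Step 3: Selling the output of contracts above $w_0$.} Since $0\le R_w\le\hat r$, each pair $(q_w,R_w(q_w))$ lies in the projection of $\K$, which is compact and convex. Integrating over $(w_0,1]$ gives a point $(q^H,e^H,v^H)\in A\K$ with
\begin{equation}\label{eq:high}
q^H=\int_{w_0}^1q_w\,a(w)\,dw,\qquad
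v^H-m\cdot q^H\ \ge\ e^H-m\cdot q^H=\int_{w_0}^1\Pi_w(m)\,a(w)\,dw .
\end{equation}

\emph{Step 4: Selling the output of contracts below $w_0$.} By (\ref{eq:split}), these contracts have total output $\mu q^*$ and total profit $\mu$. Take a distribution of scales attaining $P(w_0)=w_0$, and multiply its weights by $\mu/w_0$. The result has output $\mu q^*$ and net revenue $\mu$. Its total weight is
\begin{equation*}
\frac{\mu}{w_0}\le\int_0^{w_0}a(w)\,dw=\frac35-A .
\end{equation*}

Now replace each segment of weight $\alpha$ and scale $\lambda>\theta$ by one of weight $\alpha\lambda/\theta$ and scale $\theta$. Its output is unchanged. Its net revenue changes from $\alpha\lambda f'(\lambda)$ to $\alpha\lambda f'(\theta)$, which is no smaller. The new segments have total weight at most $\mu/\theta=\kappa\le2/5$, so the weight of all segments is at most $1-A$. Every scale $\lambda$ in use is now at most $\theta$, and so $f(\lambda)\ge\lambda f(\theta)/\theta$ by concavity. We obtain $(\mu q^*,e^L,v^L)\in(1-A)\K$ with
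\begin{equation}\label{eq:low}
e^L-\mu\,m\cdot q^*\ge\mu,\qquad v^L-\mu\,m\cdot q^*\ge\kappa f(\theta).
\end{equation}

The sum of the points from Steps 3 and 4 lies in $\K$. By (\ref{eq:qint}) its first component is $q$, and we denote it by $(q,e,v)$. Equations (\ref{eq:split})--(\ref{eq:low}) give $e-m\cdot q\ge\Pi(m)$ and
\begin{equation}\label{eq:wel}
v-m\cdot q\ \ge\ \int_{w_0}^1P(w)\,a(w)\,dw+\kappa f(\theta).
\end{equation}

\emph{Step 5: Welfare.} Let $\sigma$ be the left slope of $P$ at $w_0$. Since $P$ is concave, $P(0)=0$ and $P(w_0)=w_0$, we have $\sigma\le1$ and
\begin{equation*}
d(\lambda):=(1-\sigma)w_0+\sigma\lambda-P(\lambda)\ge0\qquad\forall\,\lambda\in[0,1].
\end{equation*}
The bound $f'(\lambda)\le P(\lambda)/\lambda$ gives
\begin{equation*}
f(\theta)=1-\int_\theta^1f'(\lambda)\,d\lambda\ \ge\ (1-\sigma)\big(1-w_0\ln(1/\theta)\big)+\sigma\theta+\int_\theta^1\frac{d(\lambda)}{\lambda}\,d\lambda .
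\end{equation*}
Also,
\begin{equation*}
\int_{w_0}^1P(w)\,a(w)\,dw=(1-\sigma)w_0A+\sigma\Big(\frac15-\mu\Big)-\int_{w_0}^1d(w)\,a(w)\,dw .
\end{equation*}
Substitute both into (\ref{eq:wel}). Since $\kappa\theta=\mu$, $\theta\le w_0$ and $d\ge0$,
\begin{equation*}
v-m\cdot q\ \ge\ (1-\sigma)\Big[w_0A+\kappa\big(1-w_0\ln(1/\theta)\big)\Big]+\frac\sigma5+\int_{w_0}^1d(w)\Big(\frac\kappa w-a(w)\Big)dw .
\end{equation*}
The integral is nonnegative by (\ref{eq:w1}), and the bracket is at least $1/5$ by (\ref{eq:w2}). As $1-\sigma\ge0$, the right side is at least $1/5$.
\end{IEEEproof}

With linear cost only expected output matters, so the population may instead be read as a prior on one buyer.

\begin{corollary}\label{cor:bilateral}
A seller owns $T$ indivisible items and has private additive costs $m\in\R^T_+$. A buyer has a monotone valuation $v$ on bundles, with $v(\emptyset)=0$, drawn from a known finitely supported distribution which does not depend on $m$. There is a mechanism, depending only on that distribution, with the following properties. It is truthful and ex-post individually rational for the buyer. It is truthful and individually rational in expectation for the seller. It never runs a deficit. For every $m$, its expected gains from trade are at least
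\begin{equation*}
\frac15\,\mathbb E\max_{B}\Big\{v(B)-\sum_{t\in B}m_t\Big\}.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Take the indicator vectors of nonempty bundles as profiles, the probabilities as masses, and $Q=[0,1]^T$. The displayed quantity is then $S(m)/5$. Given the seller's report $m$, choose $q$ maximizing $R(q)-m\cdot q$ and a segmentation from Theorem~\ref{thm:linear}. Draw a segment $k$ and sell the buyer a favorite bundle at its prices, breaking ties as in Lemma~\ref{lem:r}(a).

By complementary slackness, an item sold with probability below $q^k_t$ has price zero. Give such items away at random, so that item $t$ is transferred with probability exactly $q^k_t$. This leaves the buyer's value unchanged, since $v$ is monotone and the bundle was already optimal.

Let $\overline e\ge R(q)$ be the expected revenue. Pass the fraction $R(q)/\overline e$ of the buyer's payment to the seller, or nothing if $\overline e=0$. The seller's expected profit is $R(q)-m\cdot q$, which is maximized, and nonnegative, at a truthful report. The welfare bound is (\ref{eq:goal}).
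\end{IEEEproof}

\section{Market Mechanism for Large Population Economy}

The following mechanism, \texttt{CAP-SCHED}, offers the same payment schedule to a generator with any convex cost.
\begin{enumerate}
\item The loads report their types and the generator reports $C$. The ISO forms $R$ from the load reports by (\ref{eq:Rw})--(\ref{eq:R}).
\item The ISO selects $q$ maximizing $R(q)-C(q)$. The generator delivers $q$ and is paid $R(q)$.
\item The ISO selects a point $(q,e,v)\in\K$ with $e\ge R(q)$ and the largest $v$, together with a segmentation corresponding to it.
\item Each load is assigned to a segment at random, independently of its report. It receives a solution of its reported problem $(\text{CONS}_i)$ at that segment's prices, and pays those prices. For types in the population, ties are broken as in Lemma~\ref{lem:r}(a).
\item Revenue in excess of $R(q)$ is returned to all loads in equal shares.
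\end{enumerate}

\begin{theorem}\label{thm:main}
Consider any horizon $T$, any continuum of loads with finitely many types, and one generator satisfying Assumption~\ref{as:cost}. The mechanism \texttt{CAP-SCHED} is well defined, truthful, ex-post individually rational and budget balanced. Under truthful reports its welfare is at least $\OPT/5$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:R}, $R-C$ is upper semicontinuous on the compact set $Q/5$ and finite at $0$. Hence step 2 has a solution $q$. The domain of $C$ contains arbitrarily small vectors with positive entries, so it meets the interior of $Q/5$, and therefore so does its relative interior. The subdifferential sum rule \cite[Thm.~23.8]{Roc} then gives $m\in\R^T$ such that $q$ maximizes both $R(z)-m\cdot z$ and $m\cdot z-C(z)$ over $z$.

By Theorem~\ref{thm:linear}, step 3 has a solution, and it satisfies $v-m\cdot q\ge S(m)/5$. Put $G=m\cdot q-C(q)$. Comparison with $z=0$ shows that $G\ge0$. For every $z\in Q$,
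\begin{equation*}
V(z)-C(z)=\big(V(z)-m\cdot z\big)+\big(m\cdot z-C(z)\big)\le S(m)+G .
\end{equation*}
The welfare of the mechanism is therefore
\begin{equation*}
v-C(q)=(v-m\cdot q)+G\ \ge\ \frac{S(m)}5+G\ \ge\ \frac{\OPT}5 .
\end{equation*}

Demand is at most $q$ by Lemma~\ref{lem:r}(a). Revenue is at least $R(q)$, so the rebate in step 5 is nonnegative and balances the budget.

The generator cannot affect $R$, and a truthful report selects its most profitable point of that schedule. Its profit is at least $R(0)-C(0)\ge0$. A load cannot affect its segment, the prices or the rebate. A truthful report gives it a best choice at those prices, and one available choice is to take nothing. This proves truthfulness and individual rationality in every realization.
\end{IEEEproof}

\section{Replicated Economies}

Following \cite{DJ}, let each of $M$ types be replicated $N$ times, with demand and values scaled by $1/N$. Each type then has mass one, but a single load has some influence on the reported population. We remove this influence by the standard device of sampling, as in \cite{SHA}.

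The ISO draws $\lceil N^{2/3}\rceil$ loads uniformly with replacement. These loads are not served and pay nothing. It runs steps 1--3 on the empirical distribution of their reports, scaled to total mass $M$. It applies step 4 independently to each remaining load, and omits step 5. Any shortfall of energy or money is covered by the ISO.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{as:cost}, this mechanism is truthful and ex-post individually rational for every $N$. Under truthful reports, the expected shortfalls of energy and money are $O(N^{-1/3})$. The expected value of the schedule, less the generator's cost, is at least $\OPT/5-O(N^{-1/3})$. The implied constants depend only on $M$, $T$, $\max_i\overline U_i$ and $\max_il_i$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:finite}.
\end{IEEEproof}

\section{Multi-bus Extension}

Since the constant in Theorem~\ref{thm:main} does not depend on dimension, locations can be added at no loss. Index withdrawals $q\ge0$ by pairs of a bus and a slot. Let one strategic owner control all plants, with a finite, continuous, convex cost $C_0\ge0$ of the injection vector $h$ and $C_0(0)=0$.

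Let $\mathcal N$ be the public set of feasible pairs $(h,q)$. Assume that it is compact and convex, and that it contains the origin and a point with all withdrawals positive. Assume also that it is closed under lowering $q$, so that surplus can be spilled at any bus. A connected DC network with positive line and plant limits and free spillage is an example.

\begin{corollary}\label{cor:net}
Under these assumptions, the conclusions of Theorem~\ref{thm:main} hold with $\OPT$ equal to the network constrained optimum.
\end{corollary}

\begin{IEEEproof}
The delivery cost $C(q)=\min\{C_0(h):(h,q)\in\mathcal N\}$, taken to be infinite when no such $h$ exists, satisfies Assumption~\ref{as:cost}. Run \texttt{CAP-SCHED} with this cost and dispatch a minimizing $h$. A truthful report maximizes $R(q)-C_0(h)$ over $\mathcal N$, and any other report also leads to a point of $\mathcal N$. The remaining claims follow from Theorem~\ref{thm:main}.
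\end{IEEEproof}

\section{Limits on Achievable Welfare}

The following bounds apply to a wider class of mechanisms than Definition~\ref{def:mech}. Call a mechanism for the continuum economy \emph{admissible} if it is truthful and individually rational in expectation over its own randomization, and has no expected deficit. Its output may be random, and it may charge the loads in any manner. It \emph{guarantees share} $\rho$ on a class of markets if its expected welfare is at least $\rho\,\OPT$ on each of them.

\begin{theorem}\label{thm:limits}
Suppose an admissible mechanism guarantees share $\rho\ge0$.
\begin{enumerate}
\item[(a)] If the class contains all markets with $T=1$ and one generator with linear cost, then $\rho\le6/(6+\pi^2)$.
\item[(b)] If it contains all markets with $T=1$ and one generator with a start-up cost, then $\rho=0$.
\item[(c)] If it contains all markets with $T=2$, one load type of duration two, and two generators with linear, slot dependent costs, then $\rho=0$.
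\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:limits}.
\end{IEEEproof}

In (a), a cheap generator must be paid enough to keep it from posing as an expensive one. Raising that money requires high prices for much of the population, while welfare requires low prices. In (c), non-preemption makes the two generators' outputs complements. Each must then be paid the whole surplus, which is the familiar obstruction in bilateral trade \cite{MS,BD}.

\section{Conclusion}

We have studied a large population of non-preemptive loads supplied by one strategic generator with convex cost. An operator with no prior and no subsidy can always secure a fifth of the optimal welfare, whatever the horizon and the preferences of the loads. The guarantee fails if either convexity or single ownership of supply is dropped.

Several questions remain. The best share lies between $1/5$ and $6/(6+\pi^2)$, and we do not know whether it depends on $T$. We have not given a polynomial time method for evaluating the payment schedule. For finite populations our mechanism balances energy and money only in the limit. Finally, identical loads may be assigned different prices, and it would be useful to know what a single price vector can guarantee.

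\appendices

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Put $y=(1-w)/(2w)\ge0$, so that $1/w=1+2y$. From (\ref{eq:weights}),
\begin{equation*}
\mu(w)=\frac{e^{-y}}5,\qquad
wa(w)=\frac{(1+2y)^2e^{-y}}{10},\qquad
A(w)=\frac15\int_0^y(1+2z)e^{-z}dz=\frac{3-(3+2y)e^{-y}}5 .
\end{equation*}
Letting $y\to\infty$ gives total weight $3/5$. Choose
\begin{equation*}
\kappa=\tfrac15\min\{e^y,2\},\qquad\text{so that}\qquad 1/\theta=\min\{e^{2y},2e^y\}\ge1+2y .
\end{equation*}
Thus $\theta\le w$ and $\kappa\le2/5$.

On $z\ge0$, the maximum of $(1+2z)^2e^{-z}$ is $16e^{-3/2}<4$, and the maximum of $(1+2z)^2e^{-2z}$ is $4/e<2$. Hence $(1+2z)^2e^{-z}/10\le\min\{e^z,2\}/5$. The points $u\in[w,1]$ correspond to $z\in[0,y]$, and (\ref{eq:w1}) follows.

After multiplication by $5/w$, inequality (\ref{eq:w2}) becomes $\psi(y)\ge0$, where
\begin{equation*}
\psi(y)=3-(3+2y)e^{-y}+5\kappa\big(1+2y-\ln(1/\theta)\big)-(1+2y).
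\end{equation*}
For $y\le\ln2$ we have $\psi(y)=2-2y+e^y-(3+2y)e^{-y}$. Here $\psi(0)=0$ and
\begin{equation*}
\psi'(y)=e^y+(1+2y)e^{-y}-2\ \ge\ e^y+e^{-y}-2\ \ge\ 0 .
\end{equation*}
For $y\ge\ln2$ we have $\psi(y)=4-2\ln2-(3+2y)e^{-y}$, which is increasing. Since $\psi$ is continuous, it is nonnegative everywhere. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

A sampled load receives and pays nothing whatever it reports. An unsampled load cannot affect its prices, and the generator cannot affect its payment schedule. Truthfulness and individual rationality follow as in Theorem~\ref{thm:main}.

Let $\nu$, $\hat\nu$ and $\nu'$ be the type masses of the full population, the rescaled sample and the unsampled loads. The variance of each entry of $\hat\nu$ is $O(N^{-2/3})$, and $\|\nu-\nu'\|_1\le\lceil N^{2/3}\rceil/N$. Hence both $\mathbb E\|\hat\nu-\nu\|_1$ and $\mathbb E\|\hat\nu-\nu'\|_1$ are $O(N^{-1/3})$.

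Write $\overline U=\max_i\overline U_i$. Removing loads from a schedule keeps it feasible at the same output and loses at most $\overline U$ per unit mass. Adding loads cannot lower the optimum. Therefore $|\OPT(\hat\nu)-\OPT(\nu)|\le\overline U\|\hat\nu-\nu\|_1$.

Now condition on the sample. Before scaling, the value and payment of a load lie in $[0,\overline U]$, and its demand in each slot lies in $[0,\max_il_i]$. The expected totals of these quantities are thus linear in the type masses, with bounded coefficients. At masses $\hat\nu$, Theorem~\ref{thm:main} gives demand at most $q$, revenue at least $R(q)$ and value at least $C(q)+\OPT(\hat\nu)/5$. Passing to $\nu'$ changes each expected total by $O(\|\hat\nu-\nu'\|_1)$.

Finally, each realized total is a sum of at most $MN$ independent terms of size $O(1/N)$, and so has standard deviation $O(N^{-1/2})$. Taking expectations over the sample proves the three bounds. \hfill$\blacksquare$

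\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

We use two standard consequences of truthfulness and individual rationality \cite{Mye}.

First, consider a generator with marginal cost $m$ in some slot, and hold all other data fixed. If $q(m)$ is its expected output in that slot, then its expected profit is at least $\int_m^{m'}q(s)\,ds$ for every $m'>m$.

Second, let $T=1$ and let loads have unit rate. List their values as $v_1>\dots>v_n$, and let $D_j$ be the mass with value at least $v_j$. Then the service probabilities satisfy $y_1\ge\dots\ge y_n\ge y_{n+1}:=0$, and the expected revenue is at most
\begin{equation}\label{eq:myerson}
\sum_j(y_j-y_{j+1})\,v_jD_j .
\end{equation}

\emph{(a)} Fix $\beta,\delta\in(0,1)$ and integers $0\le J<J'<K$ with $\delta\beta^{-J'}>\beta^{-J}$. The \emph{high} types have values $\beta^k$ for $0\le k\le J$. The \emph{low} types have values $\beta^k$ for $J'\le k\le K$. Choose the masses so that the mass $D(p)$ with value at least $p$ satisfies
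\begin{equation*}
D(\beta^k)=\beta^{-k}\quad(0\le k\le J),\qquad D(\beta^k)=\delta\beta^{-k}\quad(J'\le k\le K).
\end{equation*}
Let $H$ and $L$ be the total values of the high and the low types. Each low type with $k>J'$ contributes $\delta(1-\beta)$ to $L$. Hence $L\to\infty$ as $K\to\infty$, while $H$ stays fixed.

For marginal cost $m\in[\beta^J,1)$ we have $D(p)\ge\beta/p$ on $[m,1]$, and so
\begin{equation*}
\OPT=\int_m^1D(p)\,dp\ge\beta\ln(1/m).
\end{equation*}
No value exceeds one, so welfare is at most $(1-m)q(m)$. The guarantee therefore forces $q(m)\ge\rho\beta\ln(1/m)/(1-m)$. A generator with zero cost must then be paid at least
\begin{equation}\label{eq:rent}
\rho\beta\int_{\beta^J}^1\frac{\ln(1/m)}{1-m}\,dm .
\end{equation}

At zero cost, let $y$ be the service probability of the highest low type. Welfare is at most $H+yL$ and $\OPT\ge L$, so $y\ge\rho-H/L$. By (\ref{eq:myerson}), revenue is at most $1-y+\delta$. Thus (\ref{eq:rent}) is at most $1-\rho+H/L+\delta$.

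Let $K\to\infty$, then $\delta\to0$, then $J\to\infty$, and finally $\beta\to1$. Since $\int_0^1\ln(1/m)/(1-m)\,dm=\pi^2/6$, we obtain $\rho\pi^2/6\le1-\rho$.

\emph{(b)} Take the population from (a) with $L>2$, and let any positive output cost $2$. Then $\OPT>0$. If the generator runs with probability $z$, then $y_1\le z$, and revenue is at most $z$ by (\ref{eq:myerson}). Its expected cost is $2z$. Individual rationality and the absence of a deficit force $z=0$, so welfare is zero.

\emph{(c)} Take a unit mass of loads with rate one, duration two and value one. Generator $j\in\{1,2\}$ has marginal cost $m_j\ge0$ in slot $j$, and marginal cost one in the other slot. Consider the profiles with $x=1-m_1-m_2>0$, for which $\OPT=x$. Let $\rho_0\in[\rho,1]$ be the infimum, over these profiles, of expected welfare divided by $x$.

Let $q_{jt}$ be the expected output of generator $j$ in slot $t$. The expected mass served is at most $\min\{q_{11},q_{22}\}+q_{12}+q_{21}$. Welfare is therefore at most $x\min\{q_{11},q_{22}\}$, so $q_{11},q_{22}\ge\rho_0$ at every such profile.

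Raising $m_1$ to $1-m_2$ shows that generator 1 earns at least $\rho_0x$, and the same holds for generator 2. The loads and the ISO have nonnegative expected surplus, so welfare is at least $2\rho_0x$ at every such profile. Hence $\rho_0\ge2\rho_0$, and $\rho=\rho_0=0$. \hfill$\blacksquare$

\begin{remark}\label{rem:mc}
The population in (a) with $J=0$ shows how marginal cost pricing fails. A generator with zero cost earns almost $1$ by reporting a marginal cost just below $1$. It earns at most $\delta$ at any uniform price at which a low type is served. It therefore excludes the low types, and welfare is at most the share $1/(1+L)$ of the optimum.
\end{remark}

\end{document}
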